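# Three Symbols Suffice for Formal Contracts in Episodic Games Where Every Agent Acts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Formal contracts are zero-sum reward transfers that depend on a contractible observation. When that observation is rich, a contract can make every subgame-perfect equilibrium of a fully observable Markov game socially optimal. We ask how few values the observation needs to take if it is a deterministic function of the state and the actions, chosen by the designer. Naming a deviator among $n$ agents takes $n+1$ values. We show that three suffice, for every $n$, in finite episodic games where each agent has a choice in every state. Two do not. The result covers mixed equilibria and uses transfers polynomial in $n$. We then prove two lower bounds outside this class of games. If agents may be idle in some states, the required number of values is $\Theta(\log n/\log\log n)$. With an infinite horizon, exactly $n+1$ values are required of contracts that follow one rule, up to scale, in all games.

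## 1 Introduction

Consider many agents who share an orchard and must each do their part to maintain it. They can sign a contract that moves reward between them, but the contract sees only a short report on each time step. How short can the report be?

Haupt et al. (2022) prove that contracts yield optimal play when the entire state and action profile are contractible. They also show that bounds on equilibrium welfare improve with richer features, and they identify the design of small observation models as an obstacle to scaling. Their optimality proof uses a forcing contract, which fines whoever departs from an optimal policy. This needs one symbol per agent and one more for full compliance.

With three symbols it is easy to make optimal play *an* equilibrium: split the agents into two teams and fine the team of a lone deviator. The difficulty is to remove all other equilibria, including mixed ones. Dominance arguments cannot do this with fewer than $n+1$ symbols (Proposition 3).

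Table 1 shows another way for three agents. Each agent complies ($C$) or deviates ($D$), and the table gives the reported symbol.

| | 3: $C$, 2: $C$ | 3: $C$, 2: $D$ | 3: $D$, 2: $C$ | 3: $D$, 2: $D$ |
|---|:-:|:-:|:-:|:-:|
| **1: $C$** | $\star$ | $+$ | $+$ | $-$ |
| **1: $D$** | $-$ | $+$ | $-$ | $+$ |

*Table 1. The transfers are $(2,-4,2)$ at $+$, $(-2,4,-2)$ at $-$, and $(-1,-2,3)$ at $\star$.*

Suppose only the transfers matter. If agent 1 surely deviated, agent 2 would comply, and then agent 1 would rather comply. So agent 1 complies with positive probability, which makes compliance strictly best for agent 3. Agents 2 and 1 then follow in turn. Note that a deviation by agent 3 sets the other two playing matching pennies. Our construction extends this idea: away from full compliance, agents play a game that forces randomization, and a prize draws them back.

This article makes three contributions, all for deterministic observations.

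1. Three symbols make every subgame-perfect equilibrium optimal in finite episodic games where all agents act in every state. This holds for any number of agents, and fails with two symbols.
2. If agents may be idle, the number of symbols needed is $\ln n/\ln\ln n$, up to a factor of $2+o(1)$.
3. With an infinite horizon, a contract rule that is fixed up to scale needs exactly $n+1$ symbols to work in all games. With fewer, a rule that strictly deters every lone deviation can still lose almost all welfare.

Section 2 gives the model, and Sections 3–5 present the three results. Sections 6 and 7 cover related work and limitations. The appendix contains the full proof of every statement that is only sketched in the text.

## 2 Formal Contracting with Few Symbols

### 2.1 Background

We consider fully observable Markov games $M$ with $n\ge2$ agents, finitely many states and actions, and rewards bounded in absolute value by $R_{\max}$. A game is *episodic* if it lasts exactly $H$ steps, the state records the step, and the discount factor is $\gamma\in(0,1]$. *Infinite-horizon* games have $\gamma<1$. An agent is *active* in a state if it has at least two actions there, and *idle* otherwise. A game is *fully active* if no agent is ever idle.

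Agents randomize independently, and their policies may depend on the history. *Welfare* is the sum of their values, and a policy profile that maximizes it is *jointly optimal*.

**Definition 1 (Contract).** A *$k$-symbol contract* consists of a map $\psi$ from state-action profiles to a set $\Omega$ with $|\Omega|\le k$, and transfers $\theta:\Omega\to\mathbb R^n$ with $\sum_i\theta_i\equiv0$. The game $M+\theta$ has rewards $R(s,a)+\theta(\psi(s,a))$. The contract *solves* $M$ if every subgame-perfect equilibrium (SPE) of $M+\theta$ is jointly optimal.

An SPE always exists, by backward induction or by the existence of stationary equilibria in finite discounted games (Fink, 1964). A contract that solves $M$ therefore has optimal worst-case subgame-perfect welfare in the sense of Haupt et al. Any contracting model that contains it has their bound $\mathcal W$ equal to the optimum.

### 2.2 Schemes

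Fix a deterministic stationary profile $a^*$ that maximizes welfare from every state. Agent $i$ *complies* in state $s$ if it plays $a_i^*(s)$. The *pattern* $x\in\{\pm1\}^n$ has $x_i=1$ if $i$ complies and $x_i=-1$ otherwise.

**Definition 2 (Scheme).** A *scheme* is a map $\varphi:\{\pm1\}^n\to\Omega$ together with zero-sum transfers $u:\Omega\to\mathbb R^n$. Applied to a game with *stake* $L\ge0$, it gives the contract $\psi=\varphi(x)$, $\theta=Lu$.

A scheme is also a game in its own right, with payoffs $u_i(\varphi(x))$. We describe a mixed profile by its mean $x\in[-1,1]^n$ and write

$$q_i=\frac{1+x_i}{2},\qquad \tau=\prod_j q_j,\qquad \tau_{-i}=\prod_{j\ne i}q_j .$$

Thus $\tau$ is the probability of full compliance, the pattern $\mathbf 1$. Let $D_i(x)$ be agent $i$'s expected gain from complying rather than deviating. Call $x$ *$\varepsilon$-stable* if, for all $i$,

$$q_i<1\ \Rightarrow\ D_i(x)\le\varepsilon,\qquad\qquad q_i>0\ \Rightarrow\ D_i(x)\ge-\varepsilon .$$

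The $0$-stable profiles are the Nash equilibria. A scheme has *margin* $\varepsilon$ if $\mathbf 1$ is its only $\varepsilon$-stable profile. It is *strict* if $D_i(\mathbf 1)>0$ for all $i$.

**Lemma 1.**

(a) A strict scheme whose only equilibrium is $\mathbf 1$ has a positive margin.

(b) A scheme with margin $\varepsilon>0$ solves every fully active episodic game at any stake $L\ge 2HR_{\max}/\varepsilon$, $L>0$.

(c) Part (b) also holds with idle agents if each state $s$ uses its own map $\varphi_s$ on the patterns of its active agents, each $(\varphi_s,u)$ has margin $\varepsilon$, and $\varphi_s(\mathbf 1)$ does not depend on $s$.

*Proof.* (a) Otherwise there are $\varepsilon$-stable profiles other than $\mathbf 1$ with $\varepsilon\to0$. A subsequence converges to an equilibrium, hence to $\mathbf 1$. Near $\mathbf 1$ every $D_i$ is bounded below by a positive constant, so these profiles eventually equal $\mathbf 1$, a contradiction.

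(b), (c) Fix an SPE and a history, and suppose by backward induction that everyone complies at all later steps. Later transfers then do not depend on the current actions. Current and later rewards of $M$ vary by at most $2HR_{\max}$ in total. The current mean pattern is therefore $\varepsilon$-stable, so it equals $\mathbf 1$. ∎

## 3 Three Symbols Mitigate Episodic Social Dilemmas

**Theorem 2 (Three Symbols).** There is an absolute constant $C$ such that, for every $n\ge2$:

1. One three-symbol scheme solves all fully active episodic $n$-agent games, at a stake for which transfers are at most $2n^CHR_{\max}$ in absolute value.
2. There is a fully active one-step game in which no two-symbol contract has a jointly optimal equilibrium.

*Proof Sketch.* Split the agents into maximizers, who gain from the symbol $+$, and minimizers, who gain from $-$. We build a twelve-agent *switch*, which either outputs a sign or takes one of two exits. Whatever expected signs lie behind the exits, its only equilibrium is uniform randomization. A stack of $O(\log n)$ switches thus produces a random address. The address selects one of the remaining agents for inspection.

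The symbol $\star$ is reported only under full compliance. It awards a large prize, funded by two of the inspected agents. If the expected prize is small, the switches randomize and the inspected agents comply. If it is not small, they comply for fear of losing $\star$. In either case full compliance has substantial probability, and the prize then makes the switch agents comply as well.

Part 2 is the budget-balance argument of Holmström (1982). ∎

The full proof is in Appendix A. Unlike the forcing argument, it reasons about equilibrium rather than dominance. This cannot be avoided.

**Proposition 3 (Dominance Needs $n+1$ Symbols).** If iterated elimination of strictly dominated actions reduces a scheme to $\mathbf 1$, then the scheme has at least $n+1$ symbols.

*Proof.* Eliminate one action at a time. When agent $i$'s deviation is eliminated, consider a symbol that is worst for $i$ among those still possible. It cannot occur at a remaining pattern where $i$ complies, because deviating there is strictly worse. So each of the $n$ eliminations removes a symbol, and $\varphi(\mathbf 1)$ remains. ∎

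## 4 Idle Agents Require More Symbols

In Theorem 2, most agents have identical transfers, and a few others generate the randomness that disciplines them. This fails if any subset of the agents may be the only ones to act. Let $k^*(n)$ be the least $k$ such that every episodic $n$-agent game, with idle agents allowed, is solved by some $k$-symbol contract. The contract may depend on the game in any way.

**Theorem 4 (Idle Agents).** The number $k=k^*(n)$ satisfies $(k-1)\,k!\ge n$, and $k\le 2b+7$ whenever $b!\ge n-1$. Consequently,

$$(1-o(1))\frac{\ln n}{\ln\ln n}\le k^*(n)\le(2+o(1))\frac{\ln n}{\ln\ln n}.$$

*Proof Sketch.* With too few symbols, $k$ agents rank the symbols in the same order. When only they are active, better responses stop before all of them comply. Conversely, we give agents distinct rankings and use the disagreement within any three of them to keep each from deviating surely. See Appendix B. ∎

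## 5 Infinite Horizons Require Schemes to Name the Deviator

The proof of Lemma 1 uses backward induction to fix future transfers. Without a last step, future transfers can make a deviation worthwhile, and raising the stake does not help.

**Theorem 5 (Infinite Horizon).** Let $n\ge2$.

1. There is a scheme with $n+1$ symbols that solves every infinite-horizon game at every stake $L>4R_{\max}/(1-\gamma)$.
2. For every scheme with at most $n$ symbols, there is a fully active infinite-horizon game in which, at every stake $L\ge0$, some stationary SPE is not jointly optimal.
3. If the scheme in part 2 is strict, then for any $m\ge1$ the game can be chosen so that optimal welfare is positive and these equilibria attain at most a $1/m$ fraction of it.

*Proof Sketch.* Part 1 is the forcing contract. A strict scheme with fewer symbols reports the lone deviations of some two agents identically, so each suffers when the other deviates. We let the state change when they deviate together. If both deviate with probability of order $\sqrt{1-\gamma}$, each is willing to do so in the hope of reaching a state where the other deviates less. See Appendix C. ∎

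## 6 Related Work

The closest work is Haupt et al. (2022), from which we take the model, the worst-case welfare criterion and the forcing contract. Their monotonicity theorem orders observation models. Our results determine how small an observation model can be while still giving optimal welfare.

In the economics of partnerships, Holmström (1982) shows that budget balance conflicts with efficiency when deviators cannot be told apart. Legros and Matthews (1993) obtain efficiency when some agent can be cleared of blame, and near-efficiency when an agent randomizes. Rahman and Obara (2010) add a mediator who makes secret recommendations. Liu et al. (2026) sustain optimal profiles with budget-balanced internal transfers. These positive results concern the existence of a good equilibrium. Statistical distinguishability of deviators also underlies the folk theorem of Fudenberg et al. (1994). In Theorem 5, actions are public, and distinguishability is needed to remove bad equilibria.

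Winter (2004) studies rewards that make effort the unique equilibrium. Halac et al. (2024) add a limit on monitoring, under which a principal partitions the agents into groups that each yield one performance signal. Both papers minimize an outside principal's payments, as do Monderer and Tennenholtz (2004). We balance the budget, allow arbitrary reporting functions, and minimize the number of symbols. Vaccari (2026) asks a related question about the public information needed for efficient trade.

Removing equilibria through an off-path contest is an idea from implementation theory, where it appears as integer and modulo games (Maskin, 1999; see Jackson, 1992, for a critique). Those devices add messages, and the finite ones can leave unwanted mixed equilibria. Our switch adds no actions and covers mixed equilibria. Vigeral and Viossat (2016) build binary-action games with prescribed equilibrium sets, using auxiliary players and without our restriction to three payoff vectors.

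## 7 Discussion

### 7.1 Limitations

We analyze play under a contract and do not revisit the proposal and acceptance stage. A signing transfer can make a solving contract weakly better for every agent than any given equilibrium without a contract.

Our guarantees assume independent randomization, so they do not cover correlated equilibria or the convergence of learning. The lower bound in Theorem 5 is for schemes. We do not know whether contracts tailored to one infinite-horizon game can always use fewer than $n+1$ symbols.

### 7.2 Scaling

The exponent $C$ in Theorem 2 is large, and it depends on a constant obtained by compactness. Its best value is open.

A contract with its own source of randomness has an easier task. It can inspect a random agent and report whether that agent's team wins or loses, which takes two symbols. Theorem 2 shows that one more symbol lets the agents supply this randomness themselves, although nobody randomizes in equilibrium.

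### 7.3 Fairness

Two agents appear to fund the prize. However, subtracting $u(\star)$ from every transfer vector changes no incentives, and then no reward moves in equilibrium. Off the equilibrium path, agents are fined for the deviations of others.

## Appendix A. Proof of Theorem 2

We identify the symbols $\pm$ with the numbers $\pm1$ and extend functions of patterns multilinearly. In the *team game* of a function $F$, agent $i$ receives $\sigma_iF$, where $\sigma_i=1$ for maximizers and $\sigma_i=-1$ for minimizers.

### A.1 Gates and switches

A *gate* has four agents with actions $z_1,\dots,z_4\in\{\pm1\}$. The first and third are maximizers, and the other two are minimizers. The sixteen profiles fall into four classes of four profiles each.

| Class | Condition | Value |
|:-:|:-:|:-:|
| $P$ | $z_1=z_2,\ z_3=z_4$ | $1$ |
| $N$ | $z_1\ne z_4,\ z_2=z_3$ | $-1$ |
| $A$ | $z_1\ne z_2,\ z_3\ne z_4$ | $a$ |
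| $B$ | $z_1=z_4,\ z_2\ne z_3$ | $b$ |

Here $a,b\in[-1,1]$ are parameters. Write $E(z;a,b)$ for the expected value. With $\alpha=1-a$ and $\beta=1+b$, expanding the four indicators gives

$$4E=a+b+\alpha(z_1z_2+z_3z_4)+\beta(z_1z_4-z_2z_3)+(2+a-b)\,z_1z_2z_3z_4. \tag{1}$$

**Lemma 6 (Gate).** In the team game of $E(\cdot\,;a,b)$:

(i) If $\Pr(A\cup B)=0$, some agent has a strictly profitable move after which $\Pr(A\cup B)$ is still $0$.

(ii) If $a<1$ and $b>-1$, the only equilibrium is $z=0$, and its value is $(a+b)/4$.

(iii) If $a=b=-1$, every equilibrium has $z=0$ or $\Pr(A)=1$.

*Proof.* (i) The set $P\cup N$ induces the following cycle in the cube:

$$({+}{+}{+}{+})\to({+}{+}{+}{-})\to({+}{+}{-}{-})\to({+}{-}{-}{-})\to({-}{-}{-}{-})\to({-}{-}{-}{+})\to({-}{-}{+}{+})\to({-}{+}{+}{+})\to({+}{+}{+}{+}).$$

Each arrow strictly benefits the agent who moves. The support of a mixed profile is a subcube. A subcube inside this cycle is a vertex or an edge, and in either case some agent gains by following an arrow.

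For the other parts, note that every monomial in (1) has as many maximizer variables as minimizer variables. Hence

$$z_1\partial_1E+z_3\partial_3E=z_2\partial_2E+z_4\partial_4E .$$

At an equilibrium, $z_i\partial_iE=\sigma_i|\partial_iE|$. The left side is then $|\partial_1E|+|\partial_3E|$ and the right side is $-|\partial_2E|-|\partial_4E|$. So $\nabla E=0$.

(ii) We have

$$0=4(z_1\partial_1E-z_2\partial_2E)=\beta(z_1z_4+z_2z_3),\qquad 0=4(z_2\partial_2E-z_3\partial_3E)=\alpha(z_1z_2-z_3z_4).$$

As $\alpha,\beta>0$, it follows that $(z_1z_2)^2=z_1z_2z_3z_4=-(z_1z_4)^2$. All four pairwise products in (1) therefore vanish, so $z_1=z_3=0$ or $z_2=z_4=0$. In the first case, $\partial_1E=\partial_3E=0$ reads $\alpha z_2+\beta z_4=\alpha z_4-\beta z_2=0$. In the second, $\partial_2E=\partial_4E=0$ reads $\alpha z_1-\beta z_3=\alpha z_3+\beta z_1=0$. Both systems are nonsingular, so $z=0$.

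(iii) Now $E=\frac12(1+z_1z_2)(1+z_3z_4)-1$. If either factor is nonzero, $\nabla E=0$ gives $z=0$. If both vanish, $\Pr(A)=1$. ∎

A *switch* consists of three gates $z,z',z''$ on disjoint sets of agents. For $w_0,w_1\in[-1,1]$, its value is

$$\Sigma=E\big(z;\,G(w_0),\,G(w_1)\big),\qquad\text{where } G(w)=E\big(z';\,E(z'';-1,1),\,E(z'';-1,w)\big).$$

A pure profile takes *exit 0*, with value $w_0$, if the gates are in classes $(A,B,B)$. It takes *exit 1*, with value $w_1$, if they are in classes $(B,B,B)$. Every other pure profile outputs a sign that does not depend on $w_0,w_1$.

**Lemma 7 (Switch).** There is $\delta\in(0,1]$ such that, for all $w_0,w_1\in[-1,1]$, every profile at which no agent can gain more than $\delta$ in the team game of $\Sigma$ lies in $[-\frac12,\frac12]^{12}$.

*Proof.* We first show that every equilibrium is $0$. Write $A',B',A''$ for classes of the second and third gates.

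By Lemma 6(i), $\Pr(A\cup B)>0$. Since $G$ is affine in $w$, the pair $(z',z'')$ is an equilibrium of $G(w)$ for a weighted average $w$ of $w_0,w_1$. By (i) again, $\Pr(A'\cup B')>0$, so $z''$ is an equilibrium of $E(\cdot\,;-1,b)$ with

$$b=\frac{\Pr(A')+w\Pr(B')}{\Pr(A')+\Pr(B')}.$$

Suppose $z''\ne0$. By (ii), $b=-1$, which forces $\Pr(A')=0$. By (iii), $\Pr(A'')=1$, so both parameters of the second gate equal $-1$. Applying (iii) to that gate gives $\Pr(A')\in\{\frac14,1\}$, a contradiction.

Hence $z''=0$. The parameters of the second gate now lie in $[-\frac12,\frac12]$, so $z'=0$ by (ii). In the same way $z=0$.

The largest gain from a unilateral move is continuous in the profile and in $(w_0,w_1)$. It is positive on the compact set where some coordinate of the profile has absolute value at least $\frac12$. Take $\delta$ below its minimum there. ∎

### A.2 Transfers

Let $n\ge3$ and $K\ge2$. Agents 1 and 2 are the *payers*, with $\sigma_1=1$ and $\sigma_2=-1$. Define

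$$v_i(\pm1)=\pm\sigma_i,\qquad v_1(\star)=v_2(\star)=-\tfrac12,\qquad v_i(\star)=K\quad(i\ge3).$$

Put $\bar\sigma=\sum_{i\ge3}\sigma_i$, $\lambda_1=(n-2)K-\bar\sigma/2$, $\lambda_2=(n-2)K+\bar\sigma/2$, and $\lambda_i=1$ for $i\ge3$. The transfers $u_i=\lambda_iv_i$ sum to zero at all three symbols and are bounded by $2nK$. Since every $\lambda_i\ge1$, a margin for $v$ is also a margin for $u$. From now on, $D_i$ refers to $v$.

### A.3 A polynomial margin for $n\ge50$

**The scheme.** Let $d\ge4$ be least with $n\le12d+2^d-1$. Then $n\ge12d+2$ and $d\le1+\log_2n$. Form $d$ switches from $12d$ non-payers. Each switch variable is its agent's $x_i$ or $-x_i$, with signs chosen so that full compliance takes exit 0.

The remaining agents, including the payers, form the *crowd*. Non-payers in the crowd are maximizers. Give each crowd agent its own nonzero address in $\{0,1\}^d$.

To define $F(x)\in\{\pm1\}$, read the switches in order. The first one that outputs a sign determines $F$. If all of them take exits, the exits spell an address, and:

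- at the address of crowd agent $j$, $F=\sigma_jx_j$;
- at the zero address, $F=-1$ if $(x_1,x_2)=(-1,1)$, and $F=1$ otherwise;
- at an unused address, $F=1$.

Note that $F(\mathbf 1)=1$. Set $\varphi(\mathbf 1)=\star$, and $\varphi=F$ elsewhere. Choose

$$\kappa=\frac{\delta}{24},\qquad \eta=\kappa^{12d},\qquad K=\frac4\eta,\qquad \varepsilon=\frac{\delta\eta}{10K}.$$

**Incentives.** A crowd agent $j$ gains $2$ from complying at its own address, and at least $\frac12$ when all other agents comply. It never loses from complying. For the payers at the zero address, this can be read off the definition of $F$. Thus

$$D_j\ge2\Pr(\text{address of }j)+\tau/2. \tag{2}$$

Let $\rho_\ell$ be the probability that the switches before switch $\ell$ all take exits. As a function of the variables of switch $\ell$, the expectation of $F$ is a constant plus $\rho_\ell\Sigma$, for some $w_0,w_1\in[-1,1]$. For an agent $i$ in that switch, let $\Delta_i\in[-2,2]$ be its gain from complying in the team game of $\Sigma$. Then

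$$D_i=\rho_\ell\Delta_i+(K-\sigma_i)\,\tau_{-i}. \tag{3}$$

By (2) and (3), the scheme is strict. Now let $x$ be $\varepsilon$-stable. We show in three steps that $x=\mathbf 1$.

**Step 1: every switch agent has $q_i\ge\kappa$.** We use induction on $\ell$. The claim for earlier switches gives $\rho_\ell\ge\eta$, so $\varepsilon\le\delta\rho_\ell/2$.

*Case (a): $K\tau\le\delta\rho_\ell/4$.* If $\Delta_i>0$ and $q_i<1$, then $\rho_\ell\Delta_i\le\varepsilon$ by (3). If $\Delta_i<0$ and $q_i>0$, then (3) gives

$$q_i\rho_\ell|\Delta_i|\le\varepsilon+2K\tau\le\delta\rho_\ell .$$

Agent $i$'s largest gain in the team game of $\Sigma$ is $\max\{(1-q_i)\Delta_i,\,-q_i\Delta_i\}$, which is therefore at most $\delta$. By Lemma 7, all agents of this switch have $q_i\in[\frac14,\frac34]$.

*Case (b): $K\tau>\delta\rho_\ell/4$.* If $q_i<1$, then (3) gives $\frac K2\tau_{-i}\le\varepsilon+2\rho_\ell\le3\rho_\ell$. Multiplying by $q_i$ gives $q_i\ge K\tau/(6\rho_\ell)>\kappa$.

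**Step 2: the crowd complies.** If case (a) holds for every switch, each address has probability at least $4^{-12d}\ge\eta$. Otherwise $\tau>\delta\eta/(4K)$. Either way, (2) gives $D_j>\varepsilon$, so $q_j=1$.

**Step 3: the switches comply.** By Steps 1 and 2, every switch agent has $\tau_{-i}\ge\eta$. So (3) gives $D_i\ge(K-1)\eta-2\ge1>\varepsilon$, and $q_i=1$.

After scaling $u$ into $[-1,1]$, the margin is at least $\varepsilon/(2nK)=\delta\eta^3/(320n)$. This is $n^{-O(1)}$ because $d\le1+\log_2n$.

### A.4 A positive margin for every $n$

For $n=2$, use the left half of Table 1 with $u(\pm1)=(\pm1,\mp1)$ and $u(\star)=0$. Compliance is strictly dominant for agent 2, and is then strictly best for agent 1. Lemma 1(a) gives a positive margin.

**The scheme for $n\ge3$.** Let $n'=2\lfloor n/2\rfloor$. If $n'\equiv2\pmod4$, let the *base* be matching pennies, $x_1x_2$. If $n'\equiv0\pmod4$, let it be

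$$E(x_1,\dots,x_4;-1,1)=\tfrac12\big(x_1(x_2+x_4)+x_3(x_4-x_2)\big), \tag{4}$$

which is the polynomial of the CHSH Bell inequality. Group the rest of the first $n'$ agents into gates, with signs chosen so that full compliance lies in class $A$.

Read the gates in order. The first gate in class $P$ or $N$ sets $F=1$ or $F=-1$, respectively. If there is none, $F$ is the base. If $n$ is odd, agent $n$ is a maximizer who does not affect $F$.

Every equilibrium of the team game of $F$ has

$$x_1=\dots=x_{n'}=0. \tag{5}$$

Indeed, Lemma 6(i), applied from the first gate onward, shows that every gate and the base are reached with positive probability. The base then plays its unique equilibrium $0$, with value $0$. Lemma 6(ii), applied from the last gate backward, gives (5).

Let $e$ be the pattern in which only agent 2 deviates. Let $\tilde F$ agree with $F$, except that $\tilde F(e)=1$. For the base (4), this is no change. Set $\varphi(\mathbf 1)=\star$ and $\varphi=\tilde F$ elsewhere, with the transfers of A.2. This scheme is strict. By Lemma 1(a), it remains to show that $\mathbf 1$ is its only equilibrium for some $K$.

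**Uniqueness.** Suppose there are equilibria $x^K\ne\mathbf 1$ with $K\to\infty$ and $x^K\to x$. If all non-payers comply, the payers face the left half of Table 1 and comply too. So some non-payer has $q_i<1$ at $x^K$. Every such non-payer satisfies

$$(K-1)\,\tau_{-i}\le2. \tag{6}$$

Hence some coordinate of the limit $x$ equals $-1$.

*Case 1: $x_j=-1$ for a non-payer $j$.* Applying (6) to $j$ shows that a second coordinate of $x$ equals $-1$, and that $K\tau=q_jK\tau_{-j}\to0$.

At $x^K$, a non-payer can gain at most $(K+1)\tau$ in the team game of $\tilde F$. At $x$, the payers best respond and cannot bring about $\star$. So $x$ is an equilibrium of the team game of $\tilde F$. We claim that it is also one for $F$.

Only the base $x_1x_2$ needs an argument. The pattern $e$ has probability zero before and after the moves of Lemma 6(i), so the base is reached with positive probability. Since $x_j=-1$, the payers face matching pennies, and $x_1=x_2=0$. Thus two non-payers deviate surely, and no unilateral move gives $e$ positive probability. This proves the claim.

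At least one of the two coordinates equal to $-1$ is among the first $n'$. This contradicts (5).

*Case 2: $x_j>-1$ for all non-payers.* Then the non-payers all comply with positive probability, and $x_1=-1$ or $x_2=-1$. The payers best respond at $x$, because $v_1$ and $v_2$ do not depend on $K$.

Suppose the base is $x_1x_2$. The payers face the left half of Table 1 with positive probability and the right half with some probability $p$. Otherwise they have no effect.

- If $x_1=-1$, agent 2 strictly prefers to comply, and then so does agent 1. Hence $x_1>-1$ and $x_2=-1$.
- Agent 1 is now indifferent in the left half and prefers to deviate in the right half, so $p=0$.
- Agent 2 then strictly prefers to comply, a contradiction.

Suppose the base is (4), and let $\rho>0$ be the probability that it is reached.

- If $x_1=-1$, then $D_2=\rho(1+x_3)>0$, so $x_2=1$. Agent 1 then never loses by complying, and gains when all non-payers comply. Hence $x_1>-1$ and $x_2=-1$.
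- Now $0\le D_1=\rho(x_4-1)$, so $x_4=1$.
- Agent 3's gain from complying in the team game therefore tends to $2\rho$, and the prize only adds to it. So $x_3=1$.
- By deviating, agent 2 thus gets its worst symbol whenever the base is reached. Complying is strictly better when all non-payers comply, a contradiction.

### A.5 Conclusion of the proof

Use A.3 for $n\ge50$ and A.4 for the finitely many smaller $n$. For a suitable $C$, every $n\ge2$ then has a three-symbol scheme with transfers in $[-1,1]$ and margin $n^{-C}$. Lemma 1(b) gives part 1.

For part 2, take the public goods game with $a_i\in\{0,1\}$ and $R_i=\frac{1.2}{n}\sum_ja_j-a_i$. Its only optimum is for everyone to invest. For this to be an equilibrium, each lone deviation must strictly lower the deviator's transfer, and so must change the symbol. With two symbols, all lone deviations lead to the same symbol. That symbol lowers every agent's transfer, which contradicts the zero sum. ∎

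## Appendix B. Proof of Theorem 4

**Lower bound.** Consider a two-step game. In the first step everyone is idle, and a nonempty set $J$ of agents is drawn uniformly. In the second step, each member of $J$ may help. Helping costs nothing and gives one unit to every other agent. Joint optimality requires all of $J$ to help, for every $J$.

Take a $k$-symbol contract with $n>(k-1)\,k!$. For each agent, fix a linear order of the symbols along which its transfer is nondecreasing. Some set $J$ of $k$ agents shares one order.

In state $J$, start with nobody helping and make strictly profitable unilateral moves for as long as possible. An agent's action affects its own reward only through the transfer, so each move raises the symbol in the shared order. After at most $k-1$ moves we reach an equilibrium, and in it some member of $J$ does not help. Together with arbitrary equilibria in the other states, this is a suboptimal SPE.

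**Upper bound.** Use $b$ pairs of symbols, each with a low and a high member, one symbol $\bot$, and six symbols $(j,e)\in\{0,1,2\}\times\{0,1\}$. Give agents $1,\dots,n-1$ distinct rankings of the pairs. Each of these agents receives:

- $5^{2\ell}$ at the low member and $5^{2\ell+1}$ at the high member of the pair it ranks $\ell$-th from the bottom;
- $0$ at $\bot$;
- $K-j+e$ at $(j,e)$, where $K>5^{2b+1}$.

Agent $n$ pays the total.

In each state, split the active agents other than $n$ into triples and at most two leftover agents. The members of a triple disagree about some two pairs $X,Y$. Name the agents and pairs so that $r$ and $s$ prefer $X$, while $t$ prefers $Y$. The first triple that contains a deviator determines the symbol as follows.

| Deviators | $r$ | $t$ | $r,t$ | $s$ | $r,s$ | $s,t$ | $r,s,t$ |
|---|:-:|:-:|:-:|:-:|:-:|:-:|:-:|
| Symbol | $X_{\rm hi}$ | $\bot$ | $Y_{\rm lo}$ | $Y_{\rm hi}$ | $X_{\rm lo}$ | $X_{\rm lo}$ | $Y_{\rm hi}$ |

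If no triple contains a deviator, the symbol is $(j,e)$. Here $j$ counts the leftover agents who deviate, and $e$ indicates whether agent $n$ deviates.

*Claim 1: whatever nonnegative payoffs a triple receives when all three comply, none of them deviates surely in an equilibrium of the triple's game.*

If $s$ deviates surely, then $r$ and $t$ play matching pennies and mix uniformly. Agent $s$ gets less than $u_s(X_{\rm lo})$, while complying gives at least $u_s(X_{\rm hi})/4>u_s(X_{\rm lo})$. If $t$ deviates surely, then $s$ strictly prefers to deviate, which we have just excluded. If $r$ deviates surely, then $t$ strictly prefers to deviate, which is also excluded.

*Claim 2: if each member receives $K$ when all three comply, and $K$ is large, then compliance is the triple's only equilibrium.*

Otherwise take a convergent sequence of other equilibria with $K\to\infty$, and define $\tau$ within the triple. Every member with $q_i<1$ has $K\tau_{-i}\le5^{2b+1}$. So some member has $q_j\to0$, and then $K\tau=q_jK\tau_{-j}\to0$. The limit is an equilibrium of the game in which joint compliance pays $0$, and $j$ deviates surely in it. This contradicts Claim 1.

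Fix one $K$ that works for all of the finitely many triples, and consider an equilibrium of the transfers at a state. Claim 1, applied from the first triple onward, shows that all triples comply with positive probability. The leftover agents and agent $n$, if active, then strictly prefer to comply. Claim 2, applied from the last triple backward, shows that everyone complies.

This equilibrium is strict, and its symbol is $(0,0)$ in every state. Lemma 1(a) and (c) show that a large stake solves the game. The asymptotic bounds follow from Stirling's formula. ∎

## Appendix C. Proof of Theorem 5

**Part 1.** Report the deviator with the least index, or report that there is none. A reported agent pays $L$ to each other agent.

Let $\bar V=R_{\max}/(1-\gamma)$. Each agent can secure $-\bar V$ by always complying, and values sum to at most $n\bar V$. So all SPE continuation values lie in $[-\bar V,(2n-1)\bar V]$. Apart from the current transfer, a change of action therefore alters an agent's payoff by at most $2R_{\max}+2n\gamma\bar V\le2n\bar V$.

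If agents $1,\dots,i-1$ surely comply at some history, deviating there costs agent $i$ at least $(n-1)L>2n\bar V$ in current transfers. By induction on $i$, everyone complies.

**Parts 2 and 3.** Suppose first that the scheme is not strict, and repeat the public goods game of A.5 forever. Full investment is not an equilibrium of the stage game at any stake. Repeating a stage equilibrium gives a suboptimal stationary SPE.

Now let the scheme be strict. Subtracting a constant vector, assume $u(\varphi(\mathbf 1))=0$. The $n$ lone deviations yield at most $n-1$ symbols, so two agents, say 1 and 2, yield the same symbol $\omega$. For $i\in\{1,2\}$, write $u_i(\omega)=-c_i<0$. Let $-g_ic_i$ be agent $i$'s transfer when exactly agents 1 and 2 deviate.

*The game.* Each agent has actions $C$ and $D$, and playing $D$ costs it $1$. There is a start state, and there are states $0,\dots,m$.

- State $m$ pays every agent $1$ per step.
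- From a state $s\ge1$, play moves to $s-1$ if agents 1 and 2 both play $D$, and stays at $s$ otherwise. State $0$ is absorbing.
- From the start state, play moves to $m$ if agent 1 plays $C$. Otherwise agent 1 takes an amount $T$ from agent 2, and play moves to $0$.

In every state, the only optimal action profile is for all to play $C$. Optimal welfare is $\gamma n/(1-\gamma)$. Put $h=\sqrt{1-\gamma}$ and $L_0=1/(h^2\min\{c_1,c_2\})$. We choose $h$ first and $T$ second.

*Stakes $L\ge L_0$.* Fix $i\in\{1,2\}$, measure its payoffs in units of $Lc_i$, and let $\mu=1/(Lc_i)\le h^2$. Suppose that in state $s$ the other agent of the pair plays $D$ with probability $hz_s$, where $z_0=0$, and that agents $3,\dots,n$ play $C$. Agent $i$'s value from always playing $C$ is

$$V_s=\frac{\mu\,\mathbb 1[s=m]-hz_s}{h^2}.$$

Playing $D$ once in a state $s\ge1$ lowers its current payoff by $1+\mu+(g_i-2)hz_s$. It raises its continuation payoff by $\gamma hz_s(V_{s-1}-V_s)$. So agent $i$ is indifferent exactly when

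$$\gamma z_s\Big(z_s-z_{s-1}-\frac\mu h\,\mathbb 1[s=m]\Big)=1+\mu+(g_i-2)hz_s. \tag{7}$$

This is a quadratic equation in $z_s$ with exactly one positive root. Solving it for $s=1,\dots,m$ and for both $i$ defines numbers $z_s^{(i)}$.

As $h\to0$, uniformly in $L\ge L_0$, we have $z_s^{(i)}\to\zeta_s$, where $\zeta_0=0$ and $\zeta_s$ is the positive root of $\zeta_s(\zeta_s-\zeta_{s-1})=1$. Since $\zeta_s^2-\zeta_{s-1}^2\ge1$, we get $\zeta_m^2\ge m$. Fix $h$ so small that, for all $L\ge L_0$:

- all the probabilities $hz_s^{(i)}$ are below $1$;
- agents $3,\dots,n$ gain in current transfers from complying, which strictness allows;
- $1+\gamma z_m^{(1)}z_m^{(2)}\ge m$.

Agents 1 and 2 are indifferent in states $1,\dots,m$ and strictly prefer $C$ in state $0$. The other agents do not affect transitions and strictly prefer $C$. No one-step deviation is profitable, so this is a stationary SPE on states $0,\dots,m$. Welfare from state $m$ is at most

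$$\frac{n}{1-\gamma+\gamma h^2z_m^{(1)}z_m^{(2)}}\le\frac{n}{m(1-\gamma)} .$$

In the start state, use any equilibrium of the one-step game with these continuation values. Total welfare is at most a $1/m$ fraction of the optimum, whatever $T$ is.

*Stakes $L<L_0$.* Playing $C$ throughout states $0,\dots,m$ is an SPE, since a lone deviation is costly and does not change the state. Transfers and continuation values are bounded over $L<L_0$. Choose $T$ so large that, given this continuation, $D$ is strictly dominant for agent 1 in the start state at all these stakes. Any equilibrium of the start state then completes a stationary SPE with welfare at most $0$. ∎
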